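# The Limits of Cramér–Rao Type Bounds for Bayesian Risk with Bregman Loss in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest Bayesian Bregman risk compatible with a given amount of Fisher information is studied. The signal is standard Gaussian in $\mathbb R^n$, and the Fisher information matrix of the channel is at most $s\mathsf I$ at every input, with $s>0$ fixed. Under squared error, such a channel leaves at least a fraction $1/(1+s)$ of the prior risk. Over all Bregman losses, the smallest fraction is shown to be $(1+o(1))\log n/(sn)$ as $n\to\infty$. If the Hessian of the generating function lies between $\mathsf I$ and $\kappa\mathsf I$, the fraction is at least $2/(1+\sqrt{1+4\kappa s(1+s)})$ in every dimension, and this value is attained as $n\to\infty$. Both extremes are reached with a random spherical code. Consequently, every lower bound that depends on the channel only through its Fisher information matrix underestimates the risk of the Gaussian channel, for some Bregman loss, by a factor of order at least $n/\log n$.

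## I. Introduction

The Bayesian Cramér–Rao (CR) bound converts Fisher information into a limit on estimation accuracy [2]. For a standard Gaussian signal and a channel with Fisher information at most $s\mathsf I$, it says that the observation can divide the mean squared error by at most $1+s$. The Gaussian channel attains this factor in every dimension.

Dytso, Fauß and Poor [1] extended the CR bound, and the Weinstein–Weiss family [3] containing it, to losses that are *Bregman divergences* (BDs). Their main bound [1, Thm. 3] weights the score by a matrix that depends on the estimator. They also compared the Bregman risk with the minimum mean squared error when the generating function has a Hessian bounded above and below [1, Prop. 1]. If $\kappa$ is the ratio of these two bounds, the comparison limits the above factor to $\kappa(1+s)$. It gives no limit for a general BD.

This paper determines how far Fisher information can take this program for a Gaussian prior in high dimensions. The factor $\kappa(1+s)$ is replaced by its optimal dimension-free value, which grows like $\sqrt\kappa$. Without any condition on the Hessian, the optimal factor is asymptotic to $sn/\log n$.

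Other extensions of the CR bound use weight functions [4], entropy [5], or $L_q$ losses [6], [7]. The bounds in [8], [9] allow general losses and use divergences together with small-ball probabilities. In [10], a BD is used to define the information metric. The trade-off between accuracy and smoothness of soft-max functions in [11] is related in spirit to our construction. We know of no earlier determination of either factor above.

The results are organized as follows:

- Section II defines the risks and the class of channels.
- Section III gives two lower bounds. Theorem 1 treats bounded $\kappa$ in every dimension and also covers some non-Gaussian priors. Theorem 2 treats all BDs for a Gaussian prior, fixed $s$ and $n\to\infty$.
- Section IV constructs channels that attain both bounds asymptotically, including the constants. They have the same Fisher information matrix as the Gaussian channel. Corollary 1 gives the resulting worst-case gap for bounds based on Fisher information.

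*Notation.* The Euclidean norm is $\|\cdot\|$, the Hessian of $\phi$ is $\mathsf H_\phi$, and $\preceq$ is the positive semidefinite order. Logarithms are natural. The vector $U$ is uniform on the unit sphere of $\mathbb R^n$. Positive constants $c,C$ may change from line to line. Throughout,
$$\theta=\frac{s}{1+s}.$$

## II. Bregman Risk and Fisher Information

The BD generated by a differentiable, strictly convex $\phi:\mathbb R^n\to\mathbb R$ is
$$\ell_\phi(u,v)=\phi(u)-\phi(v)-\langle u-v,\nabla\phi(v)\rangle .$$
Its Bayesian risk is minimized by $\hat X=\mathbb E[X|Y]$ [12]. The minimum risks with and without the observation therefore take the following form.

**Definition 1.** *(Bregman Risks.)* For an integrable $X$ and a convex $\phi:\mathbb R^n\to\mathbb R$ with $\mathbb E[\phi(X)]<\infty$, let
$$R_\phi(X|Y)=\mathbb E[\phi(X)]-\mathbb E[\phi(\hat X)],\qquad R_\phi(X)=\mathbb E[\phi(X)]-\phi(\mathbb E[X]).$$

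These expressions require neither differentiability nor strict convexity. Adding an affine function to $\phi$ leaves them unchanged.

**Definition 2.** *(Channels with Bounded Fisher Information.)* The class $\mathcal C_n(s)$ consists of the channels $x\mapsto P_x$, with any output space, such that
$$\int\Big(\sqrt{{\rm d}P_x}-\sqrt{{\rm d}P_{x'}}\Big)^2\le\frac s4\|x-x'\|^2,\qquad x,x'\in\mathbb R^n. \tag{1}$$

Call a channel *regular* if its root density $\sqrt{p(\cdot|x)}$ is continuously differentiable in $L^2$. Its Fisher information matrix is $\mathsf J(x)=4\int\nabla_x\sqrt p\,(\nabla_x\sqrt p)^T$. For regular channels, (1) is equivalent to $\mathsf J(x)\preceq s\mathsf I$ for all $x$.

**Lemma 1.** *(Reduction to Finite Alphabets.)* Let $X\sim\mathcal N(0,\mathsf I)$ and let $\phi$ be as in Definition 1. The risk of any channel in $\mathcal C_n(s)$ is a limit of risks of finite-output channels in $\mathcal C_n(s)$. The transition probabilities $p_y(x)$ of such a finite-output channel are Lipschitz. For almost every $x$ there are vectors $\rho_y(x)$ with
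$$\nabla p_y=p_y\rho_y,\qquad \sum_yp_y\rho_y=0,\qquad \sum_yp_y\rho_y\rho_y^T\preceq s\mathsf I. \tag{2}$$

*Proof.* Take refining finite partitions of $\mathbb R^n$ that generate the Borel sets. Let $Y_j$ be the cell of the $j$th partition containing $\hat X$. Data processing preserves (1), and martingale convergence gives $\mathbb E[X|Y_j]\to\hat X$ almost surely. We may assume $\phi\ge0$. Jensen's inequality and Fatou's lemma then give convergence of the risks.

For a finite alphabet, (1) says that $x\mapsto(\sqrt{p_y(x)})_y$ is $\sqrt s/2$-Lipschitz. At its points of differentiability, put $\rho_y=2\nabla\sqrt{p_y}/\sqrt{p_y}$ if $p_y>0$, and $\rho_y=0$ otherwise. These vectors satisfy (2). ∎

## III. Lower Bounds on the Bregman Risk

### A. Losses with a Bounded Condition Number

The first bound is stated through an auxiliary function, in the manner of [3].

**Theorem 1.** *(Dimension-Free CR Bound.)* Let $0<v=\mathbb E\|X-\mathbb E[X]\|^2<\infty$. Suppose that some $\psi=\psi(X,Y)$ satisfies
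$$\mathbb E[\psi|X]=0,\qquad \mathbb E[\psi|Y]=\hat X-\mathbb E[X],\qquad \mathbb E\|\psi\|^2\le sv. \tag{3}$$
If $\phi\in C^2(\mathbb R^n)$ and $\kappa_l\mathsf I\preceq\mathsf H_\phi\preceq\kappa\kappa_l\mathsf I$ for some $\kappa_l>0$, then
$$R_\phi(X|Y)\ge\frac{2R_\phi(X)}{1+\sqrt{1+4\kappa s(1+s)}}. \tag{4}$$
For such $\phi$, the bound also holds for $X\sim\mathcal N(0,\mathsf I)$ and every channel in $\mathcal C_n(s)$.

*Proof.* Normalize so that $\mathbb E[X]=0$, $\kappa_l=1$, $\phi(0)=0$ and $\nabla\phi(0)=0$. For square-integrable $A=A(Y)$ and $B=B(X)$, (3) gives $\mathbb E\langle A,\hat X\rangle=\mathbb E\langle A-B,\psi\rangle$. Hence
$$\big(\mathbb E\langle A,\hat X\rangle\big)^2\le sv\,\mathbb E\|A-B\|^2. \tag{5}$$
Let $w=\mathbb E\|\hat X\|^2$. The choice $A=\hat X$, $B=(w/v)X$ yields $w^2\le sw(v-w)$, so $w\le\theta v$. This settles the case $\kappa=1$.

For $\mu=\kappa-1>0$, write $\phi(x)=\frac12\|x\|^2+f(x)$. The function $f$ is convex with $\mu$-Lipschitz gradient, so by [13, Thm. 2.1.5],
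$$\ell_f(x,x')\ge\frac{\|\nabla f(x)-\nabla f(x')\|^2}{2\mu}. \tag{6}$$
As in worst-case analyses of gradient methods [14], we apply (6) to a few selected pairs of points.

Set $A=\nabla f(\hat X)$ and define $\tau$ by $\mathbb E\langle A,\hat X\rangle=\mu\theta v\tau$. Applying (6) at $(X,\hat X)$, and (5) with $B=\nabla f(X)$, gives
$$R_f(X|Y)\ge\frac{(\mu\theta v\tau)^2}{2\mu sv}=\frac v2\mu\theta(1-\theta)\tau^2.$$
The Cauchy–Schwarz inequality and $w\le\theta v$ give $\mathbb E\|A\|^2\ge\mu^2\theta v\tau^2$. Applying (6) at $(0,\hat X)$ therefore gives
$$\mathbb E[f(\hat X)]\le\mathbb E\langle A,\hat X\rangle-\frac{\mathbb E\|A\|^2}{2\mu}\le\frac v2\mu\theta(2\tau-\tau^2).$$
Adding the quadratic part, we obtain
$$R_\phi(X|Y)\ge\frac v2(1-\theta)(1+\mu\theta\tau^2),\qquad \mathbb E[\phi(\hat X)]\le\frac v2\theta(1+2\mu\tau-\mu\tau^2). \tag{7}$$

Let $\gamma>1$ solve $(\gamma-1)(1+\theta\gamma)=\mu$. Then
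$$\gamma(1+\mu\theta\tau^2)-(1+2\mu\tau-\mu\tau^2)=(\gamma-1)\big(1-(1+\theta\gamma)\tau\big)^2\ge0. \tag{8}$$
Thus $\mathbb E[\phi(\hat X)]\le s\gamma R_\phi(X|Y)$, that is, $R_\phi(X)\le(1+s\gamma)R_\phi(X|Y)$. The equation for $\gamma$ is equivalent to $s\gamma(1+s\gamma)=\kappa s(1+s)$, which gives (4).

For the Gaussian prior, Lemma 1 reduces the claim to finite alphabets. There $\psi=\rho_Y(X)$ satisfies (3), by (2) and the identity $\mathbb E[\nabla p_y(X)]=\mathbb E[Xp_y(X)]$. ∎

**Remark 1.** Condition (3) also holds in the gamma–Poisson model of [1]. If the prior has rate $\alpha$ and $Y$ is Poisson with mean $aX$, take $\psi=(Y-aX)/\alpha$ and $s=a/\alpha$. For squared error, (4) is then an equality. The natural Poisson loss has an unbounded Hessian and is not covered.

### B. Arbitrary Bregman Losses

The constant in (4) vanishes as $\kappa\to\infty$, so a different mechanism is needed for general losses. Informally, a decision rule with small Fisher information in every direction can follow the input in all $n$ directions only by randomizing over about $n$ linearly independent actions. After a random displacement of the input, the best of these actions gains about $\sqrt{2\log n}$ standard deviations over their mean. The next lemma makes this precise for arbitrary actions $a_y$.

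**Lemma 2.** *(Divergence Bound.)* Consider a finite-output channel in $\mathcal C_n(s)$, with $n$ sufficiently large, and vectors $a_y\in\mathbb R^n$. Let $L=\lceil\log n\rceil$, and let
$$T(x)=\sup\mathbb E\langle a_Y,U\rangle,$$
where the supremum is over all couplings of $Y\sim p(x)$ and $U$. There is a Lipschitz field $m(x)=\sum_yw_y(x)a_y$, with $0\le w_y\le Lp_y$ and $\sum_yw_y=1$, whose Jacobian satisfies
$$\operatorname{tr}\big(\mathsf P\,Dm(x)\big)\le(1+o(1))\,n\sqrt{\frac{s}{2\log n}}\;T(x) \tag{9}$$
for almost every $x$ and every orthogonal projection $\mathsf P$. The $o(1)$ term depends only on $n$.

*Proof.* The proof is deferred to Appendix A. ∎

**Theorem 2.** *(CR Bound for All Bregman Losses.)* Fix $s>0$ and $\lambda\in[0,1)$. There is a sequence $\epsilon_n\to0$, depending only on $s$ and $\lambda$, with the following property. For $X\sim\mathcal N(0,\mathsf I)$, every channel in $\mathcal C_n(s)$ and every convex $\phi:\mathbb R^n\to\mathbb R$ with $\mathbb E[\phi(X)]<\infty$,
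$$R_\phi(X|Y)\ge(1-\epsilon_n)\frac{\log n}{sn}\cdot\frac{\mathbb E[\phi(X)]-\mathbb E[\phi(\lambda X)]}{1-\lambda}. \tag{10}$$
In particular, $\lambda=0$ gives
$$R_\phi(X|Y)\ge(1-\epsilon_n)\frac{\log n}{sn}\,R_\phi(X). \tag{11}$$

*Proof.* The proof is deferred to Appendix B. ∎

**Remark 2.** The bound extends to priors with a Gaussian component. Let $X=X_0+\sigma Z$, where $\sigma>0$ is fixed and $Z\sim\mathcal N(0,\mathsf I)$ is independent of an integrable $X_0$. Revealing $X_0$ and applying (11) conditionally gives
$$R_\phi(X|Y)\ge(1-o(1))\frac{\log n}{s\sigma^2n}\big(\mathbb E[\phi(X)]-\mathbb E[\phi(X_0)]\big).$$

## IV. Tightness of the Bounds

In this section $X\sim\mathcal N(0,\mathsf I)$, $s>0$ is fixed, and $n\to\infty$.

### A. A Spherical Code Channel

The channel below outputs a random codeword among those nearly closest to the input. It is a windowed version of the likelihood encoder [16]. Its analysis is akin to that of random coverings of the sphere with multiplicity $O(n\log n)$ [17]. The additional requirement here is a sharp bound on the Fisher information at every input.

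**Lemma 3.** *(Spherical Code Channel.)* For all large $n$ there are unit vectors $c_1,\dots,c_M$ spanning $\mathbb R^n$ and a channel with outputs $0,\dots,M$ with the following properties. Each $\sqrt{p_y}$ is smooth, and $\mathsf J(x)\preceq s_n\mathsf I$ for all $x$ and some $s_n<s$. With $c_0=0$ and $\phi_0(x)=\max_{0\le y\le M}\langle c_y,x\rangle$,
$$\mathbb E[\phi_0(X)]=(1+o(1))\sqrt{\theta n},\qquad \frac{\mathbb E\langle c_Y,X\rangle}{\mathbb E[\phi_0(X)]}\ge1-(1+o(1))\frac{\log n}{sn}. \tag{12}$$

*Proof.* The proof is deferred to Appendix C. ∎

### B. Evaluation of the Risk

**Theorem 3.** *(Both Bounds Are Attained.)* There is a sequence of regular channels with $\mathsf J(x)=s\mathsf I$ for all $x$ for which the following statements hold.

1. There are smooth, strictly convex functions $\phi_n$ with
$$\frac{R_{\phi_n}(X|Y)}{R_{\phi_n}(X)}=(1+o(1))\frac{\log n}{sn}.$$
2. For each fixed $\kappa\ge1$, there are smooth functions $\phi_n$ with $\mathsf I\preceq\mathsf H_{\phi_n}\preceq\kappa\mathsf I$ and
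$$\frac{R_{\phi_n}(X|Y)}{R_{\phi_n}(X)}\to\frac{2}{1+\sqrt{1+4\kappa s(1+s)}}.$$

*Proof.* By Theorems 1 and 2, only upper bounds on the ratios are needed. We first prove them for the channel of Lemma 3.

Since $\mathbb E[\phi_0(\hat X)]\ge\mathbb E\langle c_Y,\hat X\rangle=\mathbb E\langle c_Y,X\rangle$, (12) gives the first upper bound for $\phi_0$. Replace $\phi_0$ by
$$\phi_n(x)=\frac1b\log\sum_{y=0}^M{\rm e}^{b\langle c_y,x\rangle}. \tag{13}$$
This function is smooth, and it is strictly convex because $c_0,\dots,c_M$ affinely span $\mathbb R^n$. It converges uniformly to $\phi_0$ as $b\to\infty$, so a sufficiently large $b=b_n$ preserves the bound.

For the second statement, note that $\mathbb E\|\hat X\|^2\ge(\mathbb E\langle c_Y,X\rangle)^2=(\theta+o(1))n$. This settles $\kappa=1$. For $\kappa>1$, take $\mu$ and $\gamma$ as in (8). Put $\tau=1/(1+\theta\gamma)$ and $K=\mu\tau\sqrt{\theta n}$, and consider the Moreau envelope [19]
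$$f(x)=\min_z\Big\{K\phi_0(z)+\frac\mu2\|x-z\|^2\Big\}.$$
It is convex and Lipschitz, its gradient is $\mu$-Lipschitz, and $f(0)=0$. Choosing $z=(1-\tau\theta)x$ gives
$$\mathbb E[f(X)]\le\mu n\big(\tau\theta-\tfrac12\tau^2\theta^2+o(1)\big).$$
Also, $f(x)\ge K\langle c_y,x\rangle-K^2/(2\mu)$ for every $y$, so
$$\mathbb E[f(\hat X)]\ge\mu n\big(\tau\theta-\tfrac12\tau^2\theta-o(1)\big).$$
For $\phi=\frac12\|\cdot\|^2+f$, both inequalities in (7) therefore hold in reverse, up to $o(n)$, with $v=n$ and this $\tau$. The right side of (8) vanishes at this $\tau$, which gives the required ratio. Convolving $f$ with a sufficiently narrow Gaussian density makes it smooth and preserves both the Hessian bounds and the limit.

It remains to raise the Fisher information to exactly $s\mathsf I$. The matrix field $s\mathsf I-\mathsf J(x)$ is a smooth Riemannian metric on $\mathbb R^n$. By Nash's theorem [18], every smooth Riemannian manifold has a smooth isometric embedding in a Euclidean space. Hence there is a smooth map $\Psi$ with $(D\Psi)^TD\Psi=s\mathsf I-\mathsf J$. Append the observation $\Psi(X)+Z'$, where $Z'$ is independent standard Gaussian noise. Fisher information adds over conditionally independent observations, so it becomes $s\mathsf I$, and the risks cannot increase. ∎

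**Remark 3.** The function (13) is a multiple of a log-partition function. The extremal loss is thus, up to scale, the Kullback–Leibler divergence within a finite exponential family.

### C. Comparison with the Gaussian Channel

Let $Y_G=\sqrt sX+Z$, with $Z\sim\mathcal N(0,\mathsf I)$ independent of $X$. Let $B_\phi$ be the infimum of $R_\phi(X|Y)$ over regular channels with $\mathsf J\equiv s\mathsf I$. Among lower bounds that are valid for all regular channels and use only the loss, the prior and the function $\mathsf J$, the best possible value for $Y_G$ is $B_\phi$. For squared error, $B_\phi=R_\phi(X|Y_G)$.

**Corollary 1.** *(Worst-Case Gap.)* With the supremum taken over differentiable, strictly convex $\phi$ with $\mathbb E[\phi(X)]<\infty$,
$$\sup_\phi\frac{R_\phi(X|Y_G)}{B_\phi}=(1+o(1))\,s\big(1-\sqrt\theta\big)\frac{n}{\log n}.$$

*Proof.* The conditional mean $\mathbb E[X|Y_G]$ has the law of $\sqrt\theta X$. Hence, by convexity,
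$$R_\phi(X|Y_G)=\mathbb E[\phi(X)]-\mathbb E[\phi(\sqrt\theta X)]\ge(1-\sqrt\theta)R_\phi(X).$$
The equality and (10) with $\lambda=\sqrt\theta$ give the upper bound. The inequality and Theorem 3 give the lower bound. ∎

**Remark 4.** The bound in [1, Thm. 3] uses the joint law of the score and the estimator, so Corollary 1 does not apply to it directly. The corollary does apply to every relaxation of it that depends on the channel only through $\mathsf J$. Such a relaxation arises when the weight is bounded by a function of the input alone, as in the universal binomial bound of [1].

## V. Conclusion

For a standard Gaussian prior and a fixed pointwise bound $s$ on the Fisher information, the largest possible reduction of a Bregman risk is by a factor asymptotic to $sn/\log n$. For losses with condition number at most $\kappa$, the optimal dimension-free factor is $(1+\sqrt{1+4\kappa s(1+s)})/2$. The tightness of the CR bound for the Gaussian channel therefore does not extend to general Bregman losses in high dimensions, even up to a constant. The exact factors in a fixed dimension, and for other priors, remain open.

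## Appendix A: Proof of Lemma 2

*Construction of the field.* Put $k=\lfloor n/L^4\rfloor$. Draw $Y_1,\dots,Y_{k+L}$ independently from $p(x)$ and write $A_j=a_{Y_j}$. Let $V=\operatorname{span}(A_1,\dots,A_k)$ and $\mathcal I=\{k+1,\dots,k+L\}$. For $i\in\mathcal I$ define
$$b_i=\operatorname{dist}(A_i,V)+\frac{\|A_i-A_1\|}{L},\qquad \pi_i=\frac{1/b_i}{\sum_{j\in\mathcal I}1/b_j}.$$
If some $b_j$ vanish, take $\pi$ uniform on those indices. In both cases, the inequality between harmonic and arithmetic means gives
$$\pi_ib_i\le\frac1{(L-1)^2}\sum_{j\in\mathcal I\setminus\{i\}}b_j. \tag{14}$$

Set $m(x)=\mathbb E\sum_{i\in\mathcal I}\pi_iA_i$. This is a polynomial in $p(x)$, so it is Lipschitz. Its weights $w_y=\mathbb E\sum_i\pi_i1\{Y_i=y\}$ sum to one and satisfy $w_y\le Lp_y$.

*Upper bound on the divergence.* Fix $x$ at which (2) holds. Define
$$\bar a=\mathbb E[A_1],\qquad d=\mathbb E\|A_1-A_2\|,\qquad h=\mathbb E\operatorname{dist}(A_{k+1},V).$$
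Both $h$ and $\mathbb E\|A_1-\bar a\|$ are at most $d$. The vectors $\xi_j=\mathsf P\rho_{Y_j}(x)$ are independent and centered, with covariance at most $s\mathsf I$. Differentiating the product law gives
$$\operatorname{tr}(\mathsf P\,Dm)=\sum_{i\in\mathcal I}\mathbb E\Big[\pi_i\Big\langle A_i-\bar a,\sum_{j=1}^{k+L}\xi_j\Big\rangle\Big].$$
Split the inner product as
$$\Big\langle A_i-\bar a,\sum_{j\ne i}\xi_j\Big\rangle+\langle A_1-\bar a,\xi_i\rangle+\langle A_i-A_1,\xi_i\rangle.$$

By independence, the first two terms have expected absolute values at most $d\sqrt{s(k+L)}$ and $d\sqrt s$. For the third, let $\mathsf P_V$ be the projection onto $V$. Since $A_1\in V$,
$$|\langle A_i-A_1,\xi_i\rangle|\le b_i\big(\|\xi_i\|+L\|\mathsf P_V\xi_i\|\big).$$
Given all samples except $Y_i$, the last factor has expectation at most $\sqrt{sn}+L\sqrt{sk}$. The right side of (14) does not involve $Y_i$. Therefore
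$$\operatorname{tr}(\mathsf P\,Dm)\le\frac{L\sqrt s}{L-1}\Big(h+\frac dL\Big)\big(\sqrt n+L\sqrt k\big)+Ld\sqrt s\big(1+\sqrt{k+L}\big).$$
Since $L\sqrt k\le\sqrt n/L$ and $h\le d$, there is an absolute constant $C$ such that
$$\operatorname{tr}(\mathsf P\,Dm)\le\sqrt{sn}\,\big(h+Cd/L\big). \tag{15}$$

*Two couplings.* Take $U$ independent of the samples. First, select whichever of $A_1,A_2$ has the larger inner product with $U$, breaking ties by a fair coin. Given the samples, each is selected with probability $1/2$, so the selected output has law $p(x)$. Thus
$$T(x)\ge\frac d2\,\mathbb E|U_1|\ge\frac d{\sqrt{2\pi n}}. \tag{16}$$

The second coupling uses successive orthogonalization, as in the Dvoretzky–Rogers lemma [15]. Apply Gram–Schmidt to $A_1,\dots,A_{k+1}$. This gives orthonormal vectors $e_2,\dots,e_{k+1}$, orthogonal to $A_1$, with
$$\langle A_j,e_j\rangle=\operatorname{dist}\big(A_j,\operatorname{span}(A_1,\dots,A_{j-1})\big).$$
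When this distance is zero, choose $e_j$ orthogonal to all of $A_1,\dots,A_{k+1}$, which is possible because $k+1\le n$. Each distance has expectation at least $h$.

Let $I$ maximize $\langle e_j,U\rangle$ over $2\le j\le k+1$. Given the samples, $I$ is uniform, so $Y_I\sim p(x)$. Put $\bar e=k^{-1}\sum_je_j$. The usual asymptotics of Gaussian maxima give
$$\eta:=\mathbb E\max_{j\le k}U_j=(1+o(1))\sqrt{2\log n/n}.$$
By symmetry, the mean of $U$ given the samples and $I=j$ is $\frac{\eta k}{k-1}(e_j-\bar e)$. Moreover,
$$\langle A_j,\bar e\rangle=\langle A_j-A_1,\bar e\rangle\le\|A_j-A_1\|/\sqrt k.$$
It follows that $T(x)\ge\frac{\eta k}{k-1}(h-d/\sqrt k)$. Since $T(x)\ge0$, this implies $h\le T(x)/\eta+d/\sqrt k$. Together with (16),
$$h+\frac{Cd}L\le(1+o(1))\sqrt{\frac n{2\log n}}\;T(x).$$
Inserting this into (15) gives (9). ∎

## Appendix B: Proof of Theorem 2

By Lemma 1, assume that the alphabet is finite, and discard outputs of probability zero. The case $R_\phi(X)=0$ is trivial. Otherwise, normalize so that $\phi\ge0$, $\phi(0)=0$ and $\mathbb E[\phi(X)]=1$. Write
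$$R=R_\phi(X|Y),\qquad \Lambda=\frac{1-\mathbb E[\phi(\lambda X)]}{1-\lambda}.$$
Convexity gives $1\le\Lambda\le1/(1-\lambda)$. We may assume that $R\le\log n/(s(1-\lambda)n)$, since otherwise (10) holds.

Fix $D\ge1$. All constants and $o(1)$ terms below depend only on $s,\lambda,D$. By Stirling's formula, the density $\chi$ of $\|X\|$ satisfies
$$\chi\le C,\qquad \chi(\sqrt n+u)\ge c\,{\rm e}^{-2u^2}\quad\text{for }|u|\le\sqrt n/2. \tag{17}$$

Let $a_y$ be a subgradient of $\phi$ at $\hat x_y=\mathbb E[X|Y=y]$. Define
$$\ell_y(x)=\phi(x)-\phi(\hat x_y)-\langle a_y,x-\hat x_y\rangle\ge0,\qquad \mathcal E(x)=\sum_yp_y(x)\ell_y(x).$$
Then $R=\mathbb E[\mathcal E(X)]$. The inequality $\ell_y(x')\ge0$ can be written as
$$\langle a_y,x'-x\rangle\le\phi(x')-\phi(x)+\ell_y(x). \tag{18}$$
Let $F(r)=\mathbb E[\phi(rU)]$ and $\bar{\mathcal E}(r)=\mathbb E[\mathcal E(rU)]$ for $r\ge0$. The function $F$ is convex and nondecreasing. We write $F'$ for its right derivative.

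*Step 1: The slope of $F$ near $\sqrt n$.* Let $b=1/(4s)$ and $\|z\|^2=b$. By (1), the total variation distance between $p(x+z)$ and $p(x-z)$ is at most $1/2$. For each $y$,
$$\phi(x+z)+\phi(x-z)-2\phi(x)\le\ell_y(x+z)+\ell_y(x-z).$$
Multiply by $\min\{p_y(x+z),p_y(x-z)\}$ and sum over $y$. Then average over all rotations of a pair $x\perp z$. The result is
$$F(\sqrt q)-F(\sqrt{q-b})\le2\bar{\mathcal E}(\sqrt q),\qquad q\ge b. \tag{19}$$

Put $r_0=\sqrt n-D-1$ and $Q=\|X\|^2$. Let $\nu$ be the Stieltjes measure of $q\mapsto F(\sqrt q)$. The density of $Q$ is log-concave, so the ratio $\mathbb P[q<Q\le q+b]/\mathbb P[Q>q]$ is nondecreasing in $q$. By (17), it is at least $c/\sqrt n$ at $q=r_0^2$. Integrating (19) gives
$$2R\ge\int_{r_0^2}^\infty\mathbb P[q<Q\le q+b]\,{\rm d}\nu(q)\ge\frac c{\sqrt n}\,\mathbb E\big[(F(\|X\|)-F(r_0))_+\big].$$

The last expectation is therefore $O(\log n/\sqrt n)$. Since $\mathbb E[F(\|X\|)]=1$, we get $F(r_0)\ge1-o(1)$. By (17), we also get $F(\sqrt n+D+2)-F(r_0)\le C\log n/\sqrt n$.

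For $r_1=\lambda\mathbb E\|X\|$, Jensen's inequality gives $F(r_1)\le\mathbb E[\phi(\lambda X)]$. Convexity of $F$ now yields
$$F'(r_0)\ge\frac{F(r_0)-F(r_1)}{r_0-r_1}\ge\frac{\Lambda-o(1)}{\sqrt n},\qquad F'(\sqrt n+D+1)\le\frac{C\log n}{\sqrt n}. \tag{20}$$

*Step 2: Two estimates of a divergence.* Set
$$\delta=n^{-1/4},\qquad t=\sqrt{2\log n/s},$$
and let $|r-\sqrt n|\le D$. Take $m$ from Lemma 2, and let $\mathsf P_x$ be the projection onto $x^\perp$. Let $W(r)$ be the average of $\operatorname{tr}(\mathsf P_xDm(x))$ over the sphere of radius $r$. For almost every $r$, the divergence theorem on the sphere gives
$$W(r)=\frac{n-1}r\,\mathbb E\langle m(rU),U\rangle.$$
Apply (18) with $x=rU$ and $x'=(r-\delta)U$, and average with the weights $w_y\le Lp_y$. This gives
$$W(r)\ge\frac{n-1}r\Big(F'(r-\delta)-\frac L\delta\,\bar{\mathcal E}(r)\Big). \tag{21}$$

Next, apply (18) with $x'=x+tU$ under any coupling of $Y\sim p(x)$ and $U$. Taking the supremum over couplings gives
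$$tT(x)\le\mathcal E(x)+\mathbb E[\phi(x+tU)]-\phi(x).$$
Insert this into (9) and average over $x$ on the sphere of radius $r$. The point $x+tU$ then has a rotation invariant law, so
$$W(r)\le(1+o(1))\frac n{t^2}\Big(\bar{\mathcal E}(r)+\mathbb E[F(r+\zeta)]-F(r)\Big),$$
where
$$\zeta=\sqrt{r^2+2rtU_1+t^2}-r\le\min\Big\{t,\;tU_1+\frac{t^2}{2r}\Big\}.$$

Because $t\to\infty$, we have $\mathbb E[\zeta_+]\le(1+o(1))t^2/(2\sqrt n)$. Concentration on the sphere gives $\mathbb P[\zeta>\delta]\le{\rm e}^{-n\delta^2/(8t^2)}$ for large $n$. By (17), $F(r+t)\le1/\mathbb P[\|X\|\ge r+t]\le n^C$. Since
$$F(r+\zeta)-F(r)\le\zeta_+F'(r+\delta)+F(r+t)1\{\zeta>\delta\},$$
we conclude that
$$W(r)\le(1+o(1))\Big(\frac n{t^2}\bar{\mathcal E}(r)+\frac{\sqrt n}2F'(r+\delta)\Big)+o(1). \tag{22}$$

*Step 3: Integration over the radius.* Put $G(r)=F'(r+\delta)-F'(r-\delta)\ge0$. Note that $\sqrt nL/\delta=o(n/t^2)$. Combining (21) and (22), and then using (20), gives
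$$\begin{aligned}(1+o(1))\frac n{t^2}\bar{\mathcal E}(r)&\ge\Big(\frac12-o(1)\Big)\sqrt nF'(r-\delta)-\sqrt n\,G(r)-o(1)\\&\ge\frac\Lambda2-\sqrt n\,G(r)-o(1).\end{aligned}$$
The second bound in (20) shows that
$$\sqrt n\int_{\sqrt n-D}^{\sqrt n+D}G(r)\,{\rm d}r\le2\delta\sqrt n\,F'(\sqrt n+D+1)=o(1).$$
By Chebyshev's inequality, $\|X\|$ lies in this interval with probability at least $1-2/D^2$. Integrating against the bounded density $\chi$ therefore gives
$$R\ge\Big(1-\frac2{D^2}-o(1)\Big)\frac{t^2\Lambda}{2n}=\Big(1-\frac2{D^2}-o(1)\Big)\frac{\Lambda\log n}{sn}.$$
The error is uniform over losses and channels, and $D$ is arbitrary. This proves (10). ∎

## Appendix C: Proof of Lemma 3

Fix $0<\alpha<\sqrt\theta$, so that $\alpha^2/(1-\alpha^2)<s$. Choose $\epsilon\in(0,1/4)$ such that
$$s':=\frac{\alpha^2(1-\alpha^2+3\epsilon)}{(1-\alpha^2)^2(1-2\epsilon)^3}<s.$$

*The code.* Let $\beta=n\alpha/(1-\alpha^2)$. The density of $\beta(U_1-\alpha)$ is proportional to $(1-(\alpha+z/\beta)^2)_+^{(n-3)/2}$. Let $\omega$ be its value at $z=0$, which tends to zero. The density equals $(1+o(1))\omega{\rm e}^{-z}$ uniformly on bounded sets. By log-concavity, it is at most $\omega{\rm e}^{-(1-3/n)z}$ everywhere.

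Set $M=\lceil n\log^2n/\omega\rceil$ and $N=M\omega=(1+o(1))n\log^2n$. Draw $c_1,\dots,c_M$ independently and uniformly from the unit sphere. For a unit vector $u$, write $z_y(u)=\beta(\langle c_y,u\rangle-\alpha)$.

Choose a smooth $g_0\ge0$ with compact support in $(0,\infty)$ such that $\int g_0^2=1$ and $4\int(g_0')^2\le\epsilon$. The window $g(z)={\rm e}^{z/2}g_0(z)$ satisfies
$$\int g^2{\rm e}^{-z}{\rm d}z=1,\qquad 4\int(g')^2{\rm e}^{-z}{\rm d}z=\int(g_0+2g_0')^2\le1+\epsilon.$$

*Uniform concentration.* For an orthonormal pair $(u,e)$, define the following sums over $1\le y\le M$:
$$S_0=\sum1\{z_y(u)\ge-1\},\qquad S_1=\sum g(z_y(u))^2,\qquad S_2=4n\sum g'(z_y(u))^2\langle c_y,e\rangle^2.$$
Given $\langle c_y,u\rangle$, the variable $\langle c_y,e\rangle$ is $\sqrt{1-\langle c_y,u\rangle^2}$ times a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. Thus, for large $n$,
$$\mathbb E[S_0]\le3N,\qquad \mathbb E[S_1]=(1+o(1))N,\qquad \mathbb E[S_2]\le(1-\alpha^2+\epsilon+o(1))N.$$

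The same description shows that the $j$th moment of each summand is at most $\omega C^jj!$, with $C$ independent of $n$. By Bernstein's inequality [20, Thm. 2.10], each sum is within $\epsilon N$ of its mean, except with probability $2{\rm e}^{-cN}$. The set of orthonormal pairs has an $n^{-3}$-net of size ${\rm e}^{O(n\log n)}$. Since $N/(n\log n)\to\infty$, some code satisfies all these estimates on the net. Fix such a code.

Compare an arbitrary pair with a net point within distance $n^{-3}$. Each $z_y$ changes by less than one. Hence only the at most $4N$ indices counted by $S_0$ at the net point contribute to $S_1$ or $S_2$ at either pair. Each of their summands is $O(n^2)$-Lipschitz, so these two sums change by $O(N/n)$. For large $n$, every orthonormal pair therefore satisfies
$$S_1\ge(1-2\epsilon)N,\qquad S_2\le(1-\alpha^2+3\epsilon)N. \tag{23}$$
In particular, every unit vector has a positive inner product with some codeword, so the code spans $\mathbb R^n$.

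*The channel.* Let $q_y(u)=g(z_y(u))/\sqrt{S_1(u)}$. For any nonzero vector function $v$, the derivative of $v/\|v\|$ has norm at most $\|v'\|/\|v\|$. Hence, in a unit tangent direction $e$,
$$4\sum_y(\partial_eq_y)^2\le\frac{\beta^2S_2}{nS_1}. \tag{24}$$

Choose a smooth $\vartheta:[0,\infty)\to[0,\pi/2]$ that equals $0$ up to $(1-2\epsilon)\sqrt n$, equals $\pi/2$ from $(1-\epsilon)\sqrt n$ on, and has derivative $O(n^{-1/2})$. Define
$$\sqrt{p_0(x)}=\cos\vartheta(\|x\|),\qquad \sqrt{p_y(x)}=\sin\vartheta(\|x\|)\,q_y(x/\|x\|),\quad y\ge1.$$
These functions are smooth on $\mathbb R^n$. Since $\sum_yq_y\partial_eq_y=0$, the Fisher information matrix has no cross terms between radial and tangent directions. Its radial part is $4(\vartheta')^2=O(1/n)$. By (23) and (24), its tangent part is at most
$$\frac{\beta^2(1-\alpha^2+3\epsilon)}{n(1-2\epsilon)}\cdot\frac1{(1-2\epsilon)^2n}=s'.$$
Thus $\mathsf J(x)\preceq s'\mathsf I$ for all $x$ when $n$ is large.

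*The correlations.* If $\|X\|\ge(1-\epsilon)\sqrt n$, then $Y\ne0$ and $\langle c_Y,X\rangle\ge\alpha\|X\|$. The complementary event has exponentially small probability, and $\langle c_Y,X\rangle\ge0$ on it.

For the fixed code, a union bound gives $\mathbb P[\max_yz_y(U)>z]\le2N{\rm e}^{-(1-3/n)z}$. Integrating this tail yields $\mathbb E[(\max_yz_y(U))_+]\le(1+o(1))\log n$. Consequently,
$$\alpha-o(1/n)\le\frac{\mathbb E\langle c_Y,X\rangle}{\mathbb E\|X\|}\le\frac{\mathbb E[\phi_0(X)]}{\mathbb E\|X\|}\le\alpha\Big(1+(1+o(1))\frac{1-\alpha^2}{\alpha^2}\cdot\frac{\log n}n\Big).$$
This holds for every fixed $\alpha<\sqrt\theta$. Letting $\alpha$ increase to $\sqrt\theta$ sufficiently slowly with $n$ gives (12). ∎
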